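# Ranks of p+1 Linear Projections Are Asymptotically Sufficient, up to Location and Scale, for Smooth Gaussian-Tailed Densities: Exact Retrospective and Group Sequential Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Projection pursuit rank tests compare multivariate samples through the ranks of linear combinations of the observed vectors. We ask how much information these ranks retain and how many combinations are needed. For a fixed dimension $p\ge2$ and a nonparametric class of smooth densities with Gaussian-type tails, we characterize the finite sets of directions whose ranks are asymptotically sufficient, in Le Cam's sense, for the data modulo a common location and scale. Any $p+1$ directions in general position suffice, and $p$ directions never do. The reason is a rigidity phenomenon. In the bulk of the distribution, these ranks determine $N$ observations, up to location and scale, with a root mean square error of exact order $1/N$. Consequently, every location-scale invariant permutation test has a randomized counterpart that uses only $p+1$ rankings, has exactly the same Type I error rate, and has the same power up to $O(N^{-c})$, uniformly over the class. A group sequential version is also proved.

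## 1. Introduction

Case-control studies often record several dependent biomarkers per subject. In the myocardial infarction study analyzed by Vexler, Gurevich and Zou (2021) there are four. Ranking the subjects by each biomarker discards the four marginal distributions. Suppose we also rank them by the sum of the biomarkers. We show that, for large samples from smooth distributions with Gaussian-type tails, this fifth ranking restores all the information in the data except their origin and common unit.

Vexler et al. (2021) sought an exact multivariate two-sample (MTS) test that approximates the most powerful test and needs few linear combinations. They maximized a density-based empirical likelihood rank statistic over all directions, and reduced the maximum to a finite set of directions that grows polynomially with the sample size. Their justification for projecting is the Cramér–Wold theorem. That theorem concerns population distributions in all directions. It does not say what is lost when a sample is replaced by finitely many rankings.

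Univariate ranks are asymptotically sufficient for the two-sample problem in a local sense (Hájek and Šidák, 1967) and in the Bahadur sense (Hájek, 1974). They contain no information about the pooled distribution. Likewise, coordinatewise ranks (Puri and Sen, 1971) lose the marginals, and optimal transport ranks (Hallin et al., 2021; Deb and Sen, 2023) are constructed to have a null law free of the pooled distribution.

The idea that ordinal data can determine metric structure comes from psychometrics (Luce and Tukey, 1964; Shepard, 1966; Kruskal and Shepard, 1974). At the population level it rests on the fact that monotone solutions of Cauchy's functional equation are linear. The closest quantitative results we know concern ranks of interpoint distances. Arias-Castro (2017) bounded the reconstruction error by the mesh of the sample, which has order $(\log N/N)^{1/p}$ for random points, and Ellenberg and Jain (2019) studied the rate on the line. Reconstruction from exact but unmatched projected values is a different problem, in which the number of directions must grow with $N$ (Matoušek et al., 2008; Lester and Sørensen, 2026).

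The main aim of this paper is to prove a Cramér–Wold theorem for ranks. We determine which finite sets of directions allow the standardized data to be simulated from their ranks, with vanishing total variation error and without knowledge of the underlying distributions. One simulation then serves every invariant decision problem. The proof uses ideas from the stability of Cauchy's equation (Hyers, 1941), linearity testing (Blum et al., 1993) and Occam's razor bounds (Blumer et al., 1987). The difficulty is that the equation is known only at $N$ random points, while it must be solved to precision $1/N$.

Section 2 states the rigidity result and constructs the simulation. Sections 3 and 4 treat retrospective and group sequential studies, and Section 5 concludes. Full proofs are in the supplementary materials.

## 2. Method

Fix $p\ge2$ and a finite set $\mathcal U\subset\mathbb R^p$ of unit vectors, no two of which are parallel. Call $\mathcal U$ *decomposable* if $\mathcal U\subset A\cup B$ for nonzero subspaces with $A\oplus B=\mathbb R^p$, and *indecomposable* otherwise. Every set of at most $p$ directions is decomposable. A set of $p+1$ directions in general position, meaning that any $p$ of them are linearly independent, is indecomposable.

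For $Z=(Z_1,\dots,Z_N)$, let $R(Z)$ record the rank of $u^TZ_i$ among $u^TZ_1,\dots,u^TZ_N$, for all $i$ and $u\in\mathcal U$. Write $Z'\sim Z$ if $R(Z')=R(Z)$. The ranks are unchanged by the *homotheties* $z\mapsto az+b$, where $a>0$ and $b\in\mathbb R^p$. Throughout, "invariant" refers to this group.

For a set $E\subset\mathbb R^p$, we measure the ambiguity left by the ranks through

$$\Delta_2=\sup_{Z'\sim Z}\inf_{a,b}\Big\{\frac1N\sum_{i:Z_i\in E}|aZ_i'+b-Z_i|^2\Big\}^{1/2},\qquad \Delta_\infty=\sup_{Z'\sim Z}\inf_{a,b}\max_{i:Z_i\in E}|aZ'_i+b-Z_i|.$$

**Proposition 1.** Let $\mathcal U$ be indecomposable and let $E$ be compact with nonempty interior. Let $Z_1,\dots,Z_N$ be iid with a density that is positive and continuous on a connected open set containing $E$. Assume that the variables $u^TZ_1$, $u\in\mathcal U$, and all pairs of distinct such variables, have bounded densities. Then there are constants $c,C>0$ such that, with probability tending to one,

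$$\frac cN\le\Delta_2\le\frac CN,\qquad \frac{e^{c\sqrt{\log N}}}N\le\Delta_\infty\le\frac{e^{C\sqrt{\log N}}}N .$$

**Proof.** See the supplementary materials.

By comparison, a univariate rank locates an observation only to order $N^{-1/2}$, even when its distribution is known.

### 2.1 Development of the rank-based sample

Let $\bar Z$ be the sample mean. Define the scale $s(Z)$ and the standardized sample $\Omega$ by

$$s(Z)=N^{-2}\sum_{u\in\mathcal U}\sum_{i,j}|u^T(Z_i-Z_j)|,\qquad \Omega_i=(Z_i-\bar Z)/s(Z).$$

Every invariant procedure is a function of $\Omega$. The function $s$ is linear on configurations with given ranks. Hence, when $\mathcal U$ spans $\mathbb R^p$,

$$\mathcal C(R)=\{\omega: R(\omega)=R,\ \bar\omega=0,\ s(\omega)=1\}$$

is a bounded, relatively open convex polytope. We generate a sample $\Omega^*$ from $R$ in three steps.

(a) Let $\hat\omega$ be the centroid of $\mathcal C(R)$.

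(b) Let $\hat f$ be the Gaussian kernel density estimator based on $\hat\omega_1,\dots,\hat\omega_N$ with bandwidth $h=N^{-2\gamma}$, where $\gamma=1/\{8(p+3)\}$. Put $g_i=\nabla\log\hat f(\hat\omega_i)$, and replace $g_i$ by $0$ if its norm exceeds $\log N$.

(c) Draw $\Omega^*$ from the density on $\mathcal C(R)$ proportional to $\exp(\sum_i g_i^T\omega_i)$.

The construction does not use sample membership and is equivariant under permutations of the observations.

## 3. The MTS test based on samples with nonrandom sizes

Let $\mathcal F_M$ be the set of positive $C^2$ densities $f=e^{-V}$ on $\mathbb R^p$ such that, for all $z$,

$$|\nabla V(z)|\le M(1+|z|),\qquad z^T\nabla V(z)\ge |z|^2/M-M,$$

$$\nabla^2V(z)\preceq MI_p,\qquad \|\nabla^2f(z)\|\le M(1+|z|)^2f(z).$$

This class is convex. Indeed, for a mixture, $\nabla V$ is a weighted average of the component gradients, and $\nabla^2V$ is the same average of the Hessians minus a covariance matrix.

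Every finite mixture of nondegenerate normal densities belongs to some $\mathcal F_M$. So does every density proportional to a normal density times $e^{\phi}$, where $\phi$ has bounded continuous first and second derivatives.

Let $Z_1,\dots,Z_n$ have density $f_X$ and let $Z_{n+1},\dots,Z_N$ have density $f_Y$, all independent. Here $N=n+m$, and the ratio of $n$ to $m$ is unrestricted. Put $\mathcal T=(R(Z),\bar Z,s(Z))$. The following is the main result.

**Proposition 2.** (i) If $\mathcal U$ is indecomposable, there are $c,C>0$, depending only on $p$, $\mathcal U$ and $M$, such that

$$\sup_{f_X,f_Y\in\mathcal F_M}\big\|\mathcal L(\mathcal T,\Omega^*)-\mathcal L(\mathcal T,\Omega)\big\|_{TV}\le CN^{-c}.$$

(ii) If $\mathcal U$ is decomposable and $M$ is large enough, then every sequence of randomized functions $\Omega^\circ$ of $R(Z)$ satisfies

$$\liminf_{N\to\infty}\ \sup_{f_X,f_Y\in\mathcal F_M}\big\|\mathcal L(\Omega^\circ)-\mathcal L(\Omega)\big\|_{TV}\ge\tfrac12 .$$

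**Proof.** See the supplementary materials.

Since $R(Z)$ is a function of $\Omega$, part (i) says that observing the ranks and observing $\Omega$ are asymptotically equivalent experiments in the sense of Le Cam (1964). The smallest number of projections with this property is $p+1$.

### 3.1 Null distribution

Under $H_0:f_X=f_Y$, the ranks in any one direction are distribution-free. Proposition 2 shows that their joint law is far from distribution-free, since it retains the information in $\Omega$ about the common distribution. We therefore do not use the direction-by-direction argument in Section 3.1 of Vexler et al. (2021). Exactness comes from exchangeability instead.

Call a critical function $\varphi$ a *permutation test of size $\alpha$* if, for every configuration, its average over all permutations of the observations equals $\alpha$.

**Proposition 3.** Let $\mathcal U$ be indecomposable and let $\varphi$ be an invariant permutation test of size $\alpha$. Define the rank test $\varphi^*(R)=\mathrm E\{\varphi(\Omega^*)\mid R\}$. Then $\mathrm E\varphi^*=\alpha$ whenever the two samples have a common distribution with continuous projections, whether or not it belongs to $\mathcal F_M$. Moreover,

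$$\sup_{f_X,f_Y\in\mathcal F_M}|\mathrm E\varphi^*-\mathrm E\varphi|\le CN^{-c},$$

with constants that do not depend on $\varphi$.

**Proof.** Under the null hypothesis $Z$ is exchangeable. By equivariance so is $\Omega^*$, and hence $\mathrm E\varphi(\Omega^*)=\alpha$. The second claim follows from $\varphi(Z)=\varphi(\Omega)$ and Proposition 2. ∎

One may take for $\varphi$ the most powerful invariant permutation test against any given pair $(f_X,f_Y)$. One may also take the permutation version of the test of Vexler et al. (2021). Its whole power function on $\mathcal F_M\times\mathcal F_M$ is then reproduced asymptotically from $p+1$ fixed directions.

## 4. The group sequential MTS test

Suppose that independent groups $Z^{(1)},\dots,Z^{(K)}$ arrive in turn, each with $m$ observations from $f_X$ and $m$ from $f_Y$. Standardize all groups by the mean and scale of the first, and call the resulting stream $S$. Its $k$-th group is $a_k\Omega^{(k)}+b_k$, where

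$$a_k=s(Z^{(k)})/s(Z^{(1)}),\qquad b_k=(\bar Z^{(k)}-\bar Z^{(1)})/s(Z^{(1)}).$$

Every invariant sequential procedure is a function of $S$.

We build a stream $S^*$ from ranks. Generate $\Omega^{*(k)}$ from the ranks within group $k$, and let the first group of $S^*$ be $\Omega^{*(1)}$. For $k\ge2$, take the centroid of the polytope defined by the pooled ranks of groups $1$ and $k$, and compute $\hat a_k,\hat b_k$ from it by the formulas above. The $k$-th group of $S^*$ is

$$e^{\zeta_k}\big(\hat a_k\Omega^{*(k)}+\hat b_k\big)+\xi_k ,$$

where the vectors $(\zeta_k,\xi_k)$ are independent $N(0,m^{-3/2}I_{p+1})$. This uses only ranks available at look $k$, and earlier groups are never revised.

**Proposition 4.** Let $\mathcal U$ be indecomposable. There are $c,C>0$, depending only on $p$, $\mathcal U$ and $M$, such that

$$\sup_{f_X,f_Y\in\mathcal F_M}\|\mathcal L(S^*)-\mathcal L(S)\|_{TV}\le CKm^{-c}.$$

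Thus, running an invariant sequential procedure on $S^*$ changes the joint law of its stopping time and decision by at most $CKm^{-c}$.

**Proof.** See the supplementary materials.

### 4.1 Null distribution

Under any null distribution with continuous projections, the law of $S^*$ is unchanged by permutations within groups. A procedure calibrated to overall size $\alpha$ by such permutations therefore has size exactly $\alpha$ when run on $S^*$, for all $K$ and $m$.

## 5. Concluding Remarks

For smooth densities with Gaussian-type tails, $p+1$ rankings asymptotically carry all the invariant information in a multivariate sample. Since only ranks are used, this remains true if each projection is observed through its own unknown increasing transformation.

The Type I error statements hold for every sample size. The power statements are asymptotic, with $p$ fixed and an exponent $c$ that we have not optimized. Proposition 1 allows heavy tails, but the approximation bounds in Propositions 2–4 do not cover them. No numerical study is reported here.

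## Supplementary Materials

Below, $c$ and $C$ denote positive constants that may change between occurrences. An event holds *with overwhelming probability* in $n$ if its complement has probability $O(n^{-A})$ for every $A$.

### Stability of Cauchy's equation on a random set

Fix $d\ge2$. Let $H=\{t\in\mathbb R^{d+1}:t_0+\dots+t_d=0\}$ and $D_x=\{t\in H:\max_l|t_l|\le x\}$. For functions $r_0,\dots,r_d$, put $\|r\|_q=\max_l\|r_l\|_{L^q[-1,1]}$, using the pointwise supremum when $q=\infty$.

**Lemma A.1.** Let $T_1,\dots,T_n$ be iid uniform on $D_2$. With overwhelming probability the following holds simultaneously for all strictly increasing $\psi_0,\dots,\psi_d:\mathbb R\to\mathbb R$. If $e(t)=\sum_l\psi_l(t_l)$ vanishes at every $T_i$, there are $a>0$ and $b_0,\dots,b_d$ with $\sum_l b_l=0$ such that $r_l(x)=\psi_l(x)-ax-b_l$ satisfies

$$\|r\|_4\le Ca/n,\qquad \|r\|_\infty\le a\,e^{C\sqrt{\log n}}/n .$$

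**Proof.** With overwhelming probability some $T_i$ lies in $D_1$. Subtract from each $\psi_l$ its value at the corresponding coordinate of that point, which leaves $e$ unchanged. Then rescale so that $\|\psi\|_\infty=1$. Norms of $e$ are taken on $D_1$.

*Step 1: from the sample to most of $D_1$.* Given $\delta>0$, round the $\psi_l$ down and up on a grid of mesh $\delta$ in both argument and value. This gives step functions $\psi_l^-\le\psi_l\le\psi_l^+$ on $[-1,1]$ with $\|\psi^+-\psi^-\|_1\le C\delta$. By monotonicity there are at most $e^{C/\delta}$ such systems.

Every sample point in $D_1$ lies in

$$G=\Big\{t\in D_1:\sum_l\psi_l^-(t_l)\le0\le\sum_l\psi_l^+(t_l)\Big\}.$$

A fixed set of volume $v$ is missed by the sample with probability at most $e^{-cnv}$. By a union bound, outside an event of probability $e^{-1/\delta}$, every such $G$ satisfies $|D_1\setminus G|\le C/(n\delta)$. On $G$ we have $|e|\le\sum_l(\psi_l^+-\psi_l^-)$. The Cauchy–Schwarz inequality now gives

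$$\|e\|_1\le C\delta+C(n\delta)^{-1/2}\|e\|_2. \tag{A.1}$$

We use this for two values of $\delta$ only. The first, $\delta=n^{-1/3}$, yields $\|e\|_1\le Cn^{-1/3}$.

*Step 2: a deterministic inequality.* We show that there are $a\in\mathbb R$ and $b_l$ with $\sum_lb_l=0$ such that

$$\|r\|_1\le C\|e\|_1. \tag{A.2}$$

Let $\xi\in[-1/8,1/8]^d$ be an exchangeable random vector with a smooth density on the subspace $\sum_j\xi_j=0$. Let $\theta$ be the density of $\xi_1$, and put $\bar\psi_j(x)=\mathrm E\psi_j(x+\xi_1)$. Then

$$\psi_0(x)+\sum_{j=1}^d\bar\psi_j(-x/d)=\mathrm E\,e(x,\ \xi_1-x/d,\dots,\xi_d-x/d). \tag{A.3}$$

The right side has $L^1[-1,1]$ norm at most $C\|e\|_1$.

For $|x|\le1/2$, consider the random point of $H$ whose $j$-th coordinate $t_j$ has density $\theta(\cdot-x)$ and whose other coordinates are $-t_j/d$ plus an independent copy of $\xi$. Its density $\Theta_x$ is smooth, is supported in $D_1$, and has derivatives bounded uniformly in $x$.

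Choose distinct $i,k\ne j$. Let $\partial$ differentiate in the direction that increases $t_j$ and decreases $t_i$ at unit rate, and let $\partial'$ do the same with $t_k$ in place of $t_i$. For $l\ne j$, at least one of these directions leaves $t_l$ fixed, so $\int\psi_l(t_l)\,\partial\partial'\Theta_x=0$. Consequently

$$\bar\psi_j''(x)=\int e\,\partial\partial'\Theta_x=O(\|e\|_1).$$

By (A.3) and symmetry, each $\psi_l$ is within $C\|e\|_1$, in $L^1[-1,1]$, of an affine function $a_lx+b_l$. Hence $\sum_l(a_lt_l+b_l)$ has $L^1(D_1)$ norm $O(\|e\|_1)$. Such a sum vanishes identically exactly when the $a_l$ are equal and $\sum_lb_l=0$. By finite dimensionality, we can achieve this by changing the coefficients by $O(\|e\|_1)$. This proves (A.2).

We now have $e(t)=\sum_lr_l(t_l)$, and $|a|\le A_0$ for a constant $A_0$.

*Step 3: from $L^1$ to stronger norms.* We prove

$$\|r\|_4\le C(\|r\|_1+1/n),\qquad \|r\|_\infty\le e^{C\sqrt{\log n}}(\|r\|_1+1/n). \tag{A.4}$$

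Since $d\ge2$, for $|x|\le3/2$ the slice $\{t\in H:t_l=x,\ |t_i|\le1\text{ for }i\ne l\}$ has volume bounded below. Its part with $t_i\in S_i$ has volume at most $C|S_i|$. So there is $\nu_0\in(0,1)$ such that, whenever $S\subset[-3/2,3/2]$ and all $|S_i|\le\nu_0$, the set

$$\{t\in H:\ t_l\in S,\ \ t_i\in[-1,1]\setminus S_i\text{ for all }i\ne l\} \tag{A.5}$$

has probability at least $c|S|$.

Put $J=\lceil\sqrt{2\log_2n}\,\rceil+1$ and $\nu_j=\nu_02^{-j(j-1)/2}$. For a large constant $K_0$, call $w$ *admissible* if $w=2^iK_0/n\le n^{-1/4}$ for an integer $i\ge0$. Put $w_j=(2d)^jw$, so that $w_J=o(1)$. A *$j$-bin* is an interval of the grid $w_j\mathbb Z$ contained in $[-3/2,3/2]$.

We claim that, with overwhelming probability, the sample meets every set (A.5) of the following form, for all admissible $w$, all $j<J$ and all $l$:

- $S$ is a union of exactly $k=\lfloor\nu_{j+1}/(2w_{j+1})\rfloor+1$ of the $(j+1)$-bins;
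- each $S_i$ is a union of $j$-bins with $|S_i|\le\nu_j$.

To see this, note that $\nu_j\le2^{j+1}|S|$ and $w_j\ge4^jK_0/n$. The logarithm of the number of choices is therefore at most

$$k\log\frac C{|S|}+C\frac{\nu_j}{w_j}\log\frac C{\nu_j}\le\frac{C(j+1)^22^j|S|}{w_j}\le\frac{Cn|S|}{K_0}.$$

Each choice is missed with probability at most $e^{-cn|S|}$. Also $n|S|\ge n\max(\nu_{j+1}/2,w_{j+1})\ge e^{c\sqrt{\log n}}$. For large $K_0$, a union bound proves the claim.

Put $x_j=4A_0w_j$. Call a $j$-bin *bad for $l$* if it contains a point of $[-1,1]$ where $|r_l|>x_j$. Monotonicity gives $r_l(y')\ge r_l(y)-A_0(y'-y)$ for $y'>y$. Hence each bad bin has an adjacent bin, its *shadow*, on all of which $|r_l|>x_j/2$. The shadow is on the right for a positive value and on the left for a negative value. A bin is the shadow of at most two bad bins.

It follows that the bad $0$-bins for each $l$ have total length at most $4\|r\|_1/x_0+Cw$. Since $\|r\|_1\le Cn^{-1/3}$, we can choose an admissible $w\le C(\|r\|_1+1/n)$ for which this length is at most $\nu_0$.

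Suppose that, for each index $i$, the bad $j$-bins form a set $S_i$ of length at most $\nu_j$. If the bad $(j+1)$-bins for some $l$ had length greater than $\nu_{j+1}$, we could form $S$ from $k$ of their shadows. At a sample point in (A.5) we would then have

$$|r_l(t_l)|>x_{j+1}/2=d\,x_j\ge\sum_{i\ne l}|r_i(t_i)|,$$

which contradicts $e(t)=0$.

By induction, $\{y\in[-1,1]:|r_l(y)|>x_j\}$ has measure at most $\nu_j$ for all $j\le J$. Since $\nu_J<w_J$, no $J$-bin is bad. Therefore $\|r\|_\infty\le x_J$ and

$$\|r\|_4^4\le2x_0^4+\sum_{j<J}x_{j+1}^4\nu_j\le Cw^4 .$$

This proves (A.4).

*Step 4: conclusion.* By (A.2) and (A.4), $\|e\|_2\le C(\|e\|_1+1/n)$. Insert this into (A.1) with $\delta=K_1/n$. For a large constant $K_1$, the term $\|e\|_1$ on the right is absorbed, giving $\|e\|_1\le C/n$.

Now (A.2) and (A.4) give the two bounds without the factor $a$. Some $\psi_l$ increases by at least $1$ on $[-1,1]$, and $\|r\|_\infty=o(1)$. Hence $a\ge1/3$, which completes the proof. ∎

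### Local reconstruction

If $Z'\sim Z$, then for each $u\in\mathcal U$ there is a strictly increasing function $\psi_u$ with $u^TZ_i'=\psi_u(u^TZ_i)$ for all $i$.

**Lemma A.2.** Let $\mathcal U$ be indecomposable and let the $Z_i$ be iid with density $f$. There is $C_0$, depending only on $\mathcal U$, with the following property. For $y\in\mathbb R^p$ and $\rho>0$, put $n_y=N\rho^p\inf_{|z-y|\le C_0\rho}f(z)$. With overwhelming probability in $n_y$, for every $Z'\sim Z$ there are $a_y>0$ and $b_y\in\mathbb R^p$ such that each function

$$r_u(x)=\psi_u(x)-a_yx-u^Tb_y,\qquad |x-u^Ty|\le\rho,$$

has $L^4$ average at most $Ca_y\rho/n_y$ and supremum norm at most $a_y\rho\,e^{C\sqrt{\log n_y}}/n_y$.

**Proof.** A *circuit* is a minimal linearly dependent subset of $\mathcal U$. Each circuit has at least three elements, and the linear relations of the circuits span all linear relations in $\mathcal U$.

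Join two directions when they lie in a common circuit. This graph is connected, since otherwise the spans of its components would form a direct sum and $\mathcal U$ would be decomposable. In particular, every direction lies in a circuit. Since $\mathcal U$ spans $\mathbb R^p$, it still does so after any one direction is removed.

Take a circuit $u_0,\dots,u_d$ with $\sum_l\lambda_lu_l=0$ and $0<|\lambda_l|\le1$. The vectors $(\lambda_lu_l^T(Z_i-y)/\rho)_{l=0}^d$ lie in $H$. For large $C_0$, their law dominates $cn_y/N$ times the uniform law on $D_2$. By thinning, with overwhelming probability they include at least $cn_y/2$ iid uniform points.

Apply Lemma A.1 to the increasing functions $x\mapsto\lambda_l\psi_{u_l}(u_l^Ty+\rho x/\lambda_l)$. Each $\psi_{u_l}$ is approximated, with the stated errors, by an affine function. These affine functions share one slope, and their values $\beta_l$ at $u_l^Ty$ satisfy $\sum_l\lambda_l\beta_l=0$.

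When two circuits share a direction, compare its two affine approximations in $L^4$. By connectedness, all slopes equal $a_y\{1+O(1/n_y)\}$ for a single $a_y$. Similarly, values $\beta_u$ can be chosen that satisfy every circuit relation up to $O(a_y\rho/n_y)$. The vector $(\beta_u)$ is then within $O(a_y\rho/n_y)$ of $(u^T\beta)_u$ for some $\beta\in\mathbb R^p$. Take $b_y=\beta-a_yy$. ∎

The same comparison links neighboring centers. If $|y-y'|\le\rho$ and $\eta=1/n_y+1/n_{y'}$ is small, then

$$a_{y'}/a_y=1+O(\eta),\qquad |(a_{y'}-a_y)z+b_{y'}-b_y|\le Ca_y\eta(\rho+|z-y|). \tag{A.6}$$

### Proof of Proposition 1

For fixed $\eta>0$, the number of pairs of observations within $\eta/N$ of each other in some projection has mean $O(\eta N)$ and variance $O(N)$. It is therefore at most $C\eta N$ with probability tending to one.

*Upper bounds.* Fix a small $\rho$. Choose finitely many centers in the given open set, connected by steps of length at most $\rho$, such that every point of $E$ is within $\rho/2$ of a center and all $n_y\ge cN$. By Lemma A.2 and (A.6), a single pair $(a,b)$ works at every center. Since $\mathcal U$ spans $\mathbb R^p$, the bound on $\Delta_\infty$ follows.

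For $\Delta_2$, cut each interval $|x-u^Ty|\le\rho/2$ into bins of length $1/N$. By monotonicity, the supremum of $|r_u|$ on a bin is at most $2a/N$ plus its infimum on one of the adjacent bins. The $L^4$ bound gives $\sum_{\text{bins}}\sup|r_u|^4\le Ca^4N^{-3}$. The squared numbers of observations in the bins sum to at most $CN$. By Cauchy–Schwarz, the sum of $r_u(u^TZ_i)^2$ over these observations is at most $Ca^2/N$. Thus $\Delta_2\le C/N$.

*Lower bound on $\Delta_2$.* For small $\eta$, there are $k\ge cN$ observations in $E$ that are at least $\eta/N$ from all others in every projection. Moving each of them by $\pm v$, where $|v|=\eta/(3N)$, preserves the ranks.

The configurations $(\lambda Z_i+b)_{Z_i\in E}$, with $\lambda\in\mathbb R$, form a space of dimension at most $p+1$. With random signs, the mean squared distance of the displacement from this space is at least $(k-p-1)|v|^2$. So some choice of signs has root mean square error at least $c/N$ for all $a\ge1/2$ and all $b$. For $a<1/2$ the error is bounded away from zero.

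*Lower bound on $\Delta_\infty$.* Put $x=e^{c_0\sqrt{\log N}}/N$ and $\vartheta=\max_{u\ne u'}|u^Tu'|<1$. A *tent* of height $v$ centered at $t_0$ is the function $\operatorname{sign}(v)(|v|-|t-t_0|/2)_+$.

Move the first observation in $E$ by a vector $v_0$ of length $x$. In each direction $u$, place a tent of height $u^Tv_0$ at its projection. Then process the tents in turn. When a tent in direction $u$ has value $v\ne0$ at the projection of an unmoved observation, move that observation by $vu$. In every other direction $u'$, place a tent of height $v\,u^Tu'$ at its projection. All projections here refer to the original data. Tents of generation $j$ have absolute height at most $x\vartheta^j$.

Declare failure if a newly moved observation is within $4x$ of an earlier moved observation in a direction other than the one in which it was found. Without failure, the tents in each direction have disjoint supports. Their sum $r_u$ is then $1/2$-Lipschitz, and $u^TZ_i'=u^TZ_i+r_u(u^TZ_i)$ for all $i$ and $u$. Hence $Z'\sim Z$.

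Consider chains of distinct observations, starting from a given one, whose $j$-th step ($j=0,1,\dots$) is at most $2x\vartheta^j$ in some projection. Their expected number is at most

$$B=\sum_{k\ge0}\prod_{j<k}(CNx\vartheta^j)\le\exp\{C\log^2(Nx)\}=N^{Cc_0^2}.$$

A first failure involves the ancestral chains of two earlier observations, which consist of a common stem and two branches. It also involves a new observation lying in two nonparallel slabs of width $O(x)$. For a given starting index, its probability is at most $CB^3Nx^2$.

With probability tending to one, the starting index is at most $\log N$. For small $c_0$, failure therefore has vanishing probability, and only $o(N)$ observations move. Any homothety that fits the unmoved observations in $E$ within $\eta x$ is within $C\eta x$ of the identity on $E$. For small $\eta$ it cannot also fit the first moved observation. Thus $\Delta_\infty\ge cx$. ∎

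### Proof of Proposition 2

*Part (ii).* Let $\mathcal U\subset A\cup B$ with $A\oplus B=\mathbb R^p$. Let $L^T$ be the identity on $A$ and twice the identity on $B$. The map $L$ preserves all ranks, so samples from $N(0,I_p)$ and $N(0,LL^T)$ have the same law of $R$. Both densities belong to $\mathcal F_M$ for large $M$.

The matrix $LL^T$ is not a multiple of $I_p$. The sample covariance divided by its trace therefore separates the two laws of $\Omega$, whose distance tends to $1$. The triangle inequality gives (ii).

*Part (i).* We may assume that $N$ is large. Put $f=(nf_X+mf_Y)/N=e^{-V}$, which belongs to $\mathcal F_M$. Integrating the conditions along rays and using $\int f=1$ gives

$$c|z|^2-C\le V(z)\le C(1+|z|^2),\qquad V(\lambda z)\le V(z)+C\quad(0\le\lambda\le1). \tag{A.7}$$

We also use an *iid model*, in which each observation independently belongs to the first sample with probability $n/N$. Up to the order of the observations, the actual model is the iid model conditioned on the first sample having size $n$. That event has probability at least $1/(N+1)$. Thus symmetric events of overwhelming probability transfer to the actual model. In both models, $\mathrm E\sum_iG(Z_i)=N\int Gf$ for every $G\ge0$.

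Let $\mathcal D=\{Z'\sim Z:\ \bar Z'=\bar Z,\ s(Z')=s(Z)\}$ and $d_i=\sup_{Z'\in\mathcal D}|Z_i'-Z_i|$.

*Step 1: locating all observations.* There is $\varepsilon\in(0,1/2)$ such that, for every $z$ and all but at most one $u\in\mathcal U$, some point $y$ satisfies

$$u^Ty=u^Tz,\qquad V(y)\le(1-\varepsilon)V(z)+C. \tag{A.8}$$

For bounded $z$, take $y=z$. For large $z$ we have $|\nabla V(z)|\ge c|z|$. Since no two directions are parallel, the component $v$ of $\nabla V(z)$ orthogonal to $u$ has norm at least $c|z|$ for all but at most one $u$. For $y=z-v/M$, the Hessian bound gives $V(y)\le V(z)-|v|^2/(2M)$. Now (A.7) yields (A.8).

Apply Lemma A.2 with $\rho=1/\log N$ at all points $y$ of a lattice of mesh $\rho/(4\sqrt p)$ that satisfy $V(y)\le(1-\varepsilon/2)\log N$. There are polylogarithmically many such points. Near them $|\nabla V|\le C\sqrt{\log N}$, so $n_y\ge N^{1-o(1)}e^{-V(y)}\ge N^{\varepsilon/3}$.

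Chain (A.6) along segments from the origin, using (A.7). With overwhelming probability, every $Z'\sim Z$ admits $a>0$ and $b$ such that

$$|\psi_u(u^Ty)-u^T(ay+b)|\le aN^{-1+o(1)}e^{V(y)}$$

for all $u$ and all $y$ with $V(y)\le(1-3\varepsilon/4)\log N+C$.

By (A.7), $\int e^{-\lambda V}\le C_\lambda$ for each $\lambda>0$. Hence $\max_iV(Z_i)\le(1+\varepsilon/4)\log N$ outside an event of probability $CN^{-c}$. Apply (A.8) at $z=Z_i$, and recall that $\mathcal U$ spans after one direction is removed. This gives

$$Z_i'=a(Z_i+e_i)+b,\qquad |e_i|\le N^{-1+o(1)}W_i,\qquad W_i=e^{(1-\varepsilon)V(Z_i)}. \tag{A.9}$$

Call $i$ *central* if $f(Z_i)\ge N^{-\gamma}$, and put $\kappa=\varepsilon\gamma/6$. We have $\mathrm E\bar W\le C$ and $\mathrm E\,N^{-1}\sum_{\text{noncentral}}W_i\le CN^{-3\kappa}$. By the Markov and Chebyshev inequalities, outside an event of probability $CN^{-c}$,

$$\bar W\le N^{\kappa/2},\qquad N^{-1}\sum_{\text{noncentral}}W_i\le N^{-2\kappa},\qquad c\le s(Z)\le C .$$

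For $Z'\in\mathcal D$, equality of the scales gives $|a-1|\le CN^{-1}\sum_i|e_i|$. Equality of the means gives $Z_i'-Z_i=(a-1)(Z_i-\bar Z)+a(e_i-\bar e)$. So $d_i\le N^{-1+o(1)}(W_i+\bar W)$.

Since $W_i\ge1$ for noncentral $i$, we obtain an event $\mathcal G$, of probability at least $1-CN^{-c}$, on which

$$\sum_id_i\le N^{\kappa},\quad \sum_{\text{noncentral}}d_i\le N^{-\kappa},\quad \max_id_i\le N^{-3\kappa},\quad \max_{\text{central}}d_i\le N^{-1/2}. \tag{A.10}$$

On $\mathcal G$ we also have $\max_i|Z_i|\le C\sqrt{\log N}$ and $c\le s(Z)\le C$. This event depends only on the pooled sample.

*Step 2: three conditional laws.* Parametrize the configurations with given ranks by $(\bar Z,s,\Omega)$. The Jacobian is a constant times a power of $s$. Given $\mathcal T$ and the sample labels $\ell_i\in\{X,Y\}$, the law $\mu$ of $Z$ therefore has density on $\mathcal D$ proportional to $\prod_if_{\ell_i}(z_i)$.

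Let $\mu_0$ and $\mu^*$ have densities on $\mathcal D$ proportional to $\prod_if(z_i)$ and $\exp\{\sum_ig_i^Tz_i/s(Z)\}$, respectively. Then $\mu^*$ is the conditional law of $\bar Z+s(Z)\Omega^*$. It suffices to bound $\mathrm E\|\mu_0-\mu^*\|_{TV}$ and $\mathrm E\|\mu-\mu_0\|_{TV}$.

*Step 3: comparison of $\mu_0$ and $\mu^*$.* Consider the kernel estimator based on the true $Z_i$, with bandwidth between $ch$ and $Ch$. Its bias and the bias of its gradient are $O(h)$, since $\nabla f$ and $\nabla^2f$ are bounded.

The empirical characteristic function has variance at most $1/N$. By Fourier inversion, the stochastic errors of the estimator and its gradient, maximized over arguments and bandwidths, have expectation $O(h^{-p-1}N^{-1/2})$. They are therefore at most $h$ outside an event of probability $CN^{-1/4}$.

Put $\hat Z=\bar Z+s(Z)\hat\omega\in\mathcal D$. For central $i$, replace the sample $Z$ by $\hat Z$ and the argument $Z_i$ by $\hat Z_i$. On $\mathcal G$, this changes the estimator and its gradient by $O(h^{-p-2}N^{-1/2})=O(h)$. Since $f(Z_i)\ge N^{-\gamma}$ and $h=N^{-2\gamma}$, the truncation in step (b) is inactive, and

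$$|g_i/s(Z)-\nabla\log f(z)|\le CN^{-\gamma}\log N\qquad\text{for }|z-Z_i|\le d_i .$$

Here we also used $\|\nabla^2V\|\le C\log N$ near the observations. For noncentral $i$, the left side is at most $C\log N$.

By (A.10), the oscillation of $\log(d\mu_0/d\mu^*)$ over all of $\mathcal D$ is at most $C(N^{\kappa-\gamma}+N^{-\kappa})\log N$. Thus $\mathrm E\|\mu_0-\mu^*\|_{TV}\le CN^{-c}$.

*Step 4: comparison of $\mu$ and $\mu_0$.* Given $\mathcal T$, draw $Z'$ from $\mu_0$, independently of $Z$ and the labels. Put

$$\Lambda=\sum_i\Lambda_i,\qquad \Lambda_i=\log\frac{(f_{\ell_i}/f)(Z_i')}{(f_{\ell_i}/f)(Z_i)} .$$

The density of $\mu_0\otimes\mu$ with respect to $\mu\otimes\mu_0$ at $(Z,Z')$ is $e^\Lambda$. Therefore

$$\mathrm E\|\mu-\mu_0\|_{TV}\le\mathrm E\|\mu\otimes\mu_0-\mu_0\otimes\mu\|_{TV}=\mathrm E(1-e^\Lambda)_+ .$$

In the iid model, the $\Lambda_i$ are independent given $(Z,Z')$, and $\mathrm E(e^{\Lambda_i}\mid Z,Z')=1$. On $\mathcal G$ we have $|\Lambda_i|\le Cd_i\sqrt{\log N}$, so the conditional mean of $\Lambda_i$ is $O(d_i^2\log N)$. Also $\sum_id_i^2\le N^{-2\kappa}$ by (A.10).

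Hoeffding's inequality gives

$$\Pr(\mathcal G,\ |\Lambda|>N^{-\kappa/2})\le2\exp(-cN^\kappa/\log N).$$

Passing to the actual model multiplies this bound by at most $N+1$. Hence $\mathrm E(1-e^\Lambda)_+\le CN^{-c}$. ∎

### Proof of Proposition 4

We pass from $S^*$ to $S$ in three steps. Outside an event of probability $CK/m$, all group means are bounded and all group scales lie in $[c,C]$.

First, apply (A.10) to the pooled groups $1$ and $k$. Outside an event of probability $Cm^{-c}$, it gives $|\hat a_k-a_k|+|\hat b_k-b_k|\le Cm^{-1+\kappa}$. Given the data, the logarithm of the perturbed scale $e^{\zeta_k}\hat a_k$ is normal. Given also that scale, the perturbed location $e^{\zeta_k}\hat b_k+\xi_k$ is normal. Both have standard deviation $m^{-3/4}$ in each coordinate. Replacing $(\hat a_k,\hat b_k)$ by $(a_k,b_k)$ therefore costs at most $C(m^{-1/4+\kappa}+m^{-c})$ in total variation for each $k$.

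Second, the groups are independent, and Proposition 2(i) controls the law of $\Omega^{*(k)}$ jointly with the mean and scale of group $k$. Replacing every $\Omega^{*(k)}$ by $\Omega^{(k)}$ costs at most $CKm^{-c}$.

What remains is $S$, with the homothety $z\mapsto e^{\zeta_k}z+\xi_k$ applied to each group $k\ge2$. Condition on group $1$ and on these homotheties. Densities in $\mathcal F_M$ have uniformly bounded Fisher information for location and scale, by (A.7) and the gradient bound. So the law of each observation changes by at most $C(|\zeta_k|+|\xi_k|)$ in Hellinger distance. The law of group $k$ then changes by at most $C\sqrt m(|\zeta_k|+|\xi_k|)$ in total variation, which has expectation $O(m^{-1/4})$. Summing over the groups completes the proof. ∎
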